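\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathbb{D}_{\mathrm{TV}}}
\newcommand{\KL}{\mathbb{D}_{\mathrm{KL}}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\RAIL}{\mathrm{Regret}_{\mathrm{AIL}}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Off-Policy Adversarial Imitation Learning\\ with Optimal Regret and Unrestricted Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

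\begin{document}
\maketitle

\begin{abstract}
Off-policy \emph{Adversarial Imitation Learning (AIL)} trains its reward on data from the last $N$ policies. For $S$ states, $A$ actions, horizon $H$ and $K$ updates, Chen, Giammarino, Queeney and Paschalidis proved the regret bound $\tilde O(\sqrt{H^4S^2AK}+H^2A(N-1)\sqrt K)$, which is sublinear only for $N=o(\sqrt K)$. We give an off-policy algorithm, also free of importance sampling, with regret $9\eps K+\tilde O(H\sqrt{SK}+H^3S^2A+H^2SN)$. Here $\eps$ is the error in the estimated expert visitation distribution, which is zero in their setting. A lazy form of the reward update removes the term in $N$ and permits the full replay buffer. The term $H\sqrt{SK}$ is smaller by a factor $\sqrt{HA}$ than the minimax regret of adversarial MDPs, to which AIL is usually reduced, and we prove that it is optimal. We also show that the algorithm of Chen et al.\ itself converges for $N=K$ with its original step sizes, a case they left open.
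\end{abstract}

\section{Introduction}

\emph{Imitation Learning (IL)} asks an agent to perform as well as an expert on a task whose reward it never sees. \emph{Adversarial Imitation Learning (AIL)} \citep{ho2016} does this by alternating two steps. A reward is trained to separate the visitation distribution of the expert from that of the agent, and the agent is trained on this reward. Practical implementations fit the reward to a replay buffer and make no correction for the age of the data \citep{kostrikov2019}.

\citet{chen2024} analyzed this practice in tabular episodic problems with unknown transitions. Suppose that each of $K$ rounds collects $B$ trajectories, and that the buffer holds the last $N$ rounds. Their main result (Theorem 4.5) states that
\begin{equation}\label{eq:old}
\RAIL\le\tilde O\Big(\sqrt{H^4S^2AK}+\sqrt{H^2SAK}+\sqrt{H^4A^2(N-1)^2K}+\sqrt{H^3SAK/(BN)}\Big).
\end{equation}
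The third term restricts the buffer to $N=o(\sqrt K)$, and they list the case $N=K$ as an open problem. The first term is the cost of learning the transitions. It comes from treating the policy updates as an adversarial MDP problem, whose minimax regret is now known to be $\tilde\Theta(\sqrt{H^3SAK})$ \citep{litsuchiya2026,zhang2026}. A better solver for that problem therefore cannot bring this term below $\sqrt{H^3SAK}$.

This leads to the question: \emph{what is the best regret that off-policy AIL can attain, and does attaining it require discarding old data?} Our contributions are as follows.
\begin{enumerate}
\item We give an off-policy AIL algorithm with regret
\[
9\eps K+\tilde O\Big(H\sqrt{SK/B}+H^3SA(1+S/B)+H^2SN\Big),
\]
where $\eps$ is the unknown error of the estimated expert visitation distribution (Theorem~\ref{thm:main}). The cost of learning the transitions is polylogarithmic in $K$, and $N$ no longer multiplies $\sqrt K$. With a lazy reward update, the last term is absent for every buffer size.
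\item We prove a matching lower bound (Theorem~\ref{thm:lower}). For large $K$, this determines the minimax regret at every error level $\eps\le H/2$, up to logarithmic factors.
\item We show that the algorithm of \citet{chen2024} has sublinear regret for $N=K$ with its own step sizes. With other step sizes its regret is $\tilde O(\sqrt{NK})$ for every $N$ and $\tilde O(K^{3/4})$ for $N=K$, omitting factors of $H,S,A$ (Theorem~\ref{thm:full}).
\end{enumerate}

\section{Related Work}

\citet{shani2022} introduced the regret studied here and proved an on-policy bound with leading term $\tilde O(\sqrt{H^4S^2AK})$. \citet{xu2023} combined an estimate of the expert visitation distribution with reward-free exploration. Their method uses $\tilde O(H^3S^2A/\alpha^2)$ episodes to reach an imitation gap of $O(\eps)+\alpha$. \citet{xu2024} and \citet{li2025} treat general function classes. In the worst-case bounds of all these works, the complexity of the transition or value class multiplies $\sqrt K$, or equivalently $1/\alpha^2$. For adversarial MDPs with oblivious losses, \citet{litsuchiya2026} and \citet{zhang2026} obtained the optimal regret, which in our notation is $\tilde O(\sqrt{H^3SAK})$ plus lower-order terms. Even if their guarantees extend to the adaptive rewards of AIL, the leading term is larger than ours by a factor $\sqrt{HA}$.

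Our policy update is regularized toward behavioral cloning, an idea used in AIL by \citet{jena2021}. \citet{zhou2026} proved fast rates for AIL with a quadratic reward penalty and a KL penalty toward a reference policy. In their analysis, as in ours, the policy penalty makes the exploration bonuses enter through their squares. Their rates concern the regularized objective, and they note that these do not directly transfer to the unregularized gap. We use a total variation penalty, which is itself a component of that gap. The principle that one should estimate a single reference policy, together with the deviations from it, appears in the work of \citet{narang2024} on best-policy identification.

On the side of reward updates, \citet{chang2024} reweight the replay buffer by boosting, and \citet{xu2024} apply follow-the-regularized-leader to all past trajectories. Our lazy update is of the latter kind. It is a rewriting of dual averaging \citep{nesterov2009}, and we claim no novelty for it. We analyze the sliding buffer as delayed gradient ascent \citep{langford2009}. An additive dependence on the delay is familiar from smooth stochastic optimization \citep{stich2020}.

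With a full buffer, the algorithm of \citet{chen2024} behaves like a perturbed form of fictitious play. In zero-sum matrix games such dynamics converge \citep{robinson1951,leslie2006}, although possibly at an arbitrarily slow polynomial rate \citep{abernethy2026}. We need a finite-time bound with unknown transitions, and obtain it from an argument modeled on the Fourier proof of Hilbert's inequality. We also use the known fact that exponential weights has nonnegative regret \citep{gofer2016}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal X)$ for the set of distributions on $\mathcal X$. Total variation distance and KL divergence are denoted by $\TV$ and $\KL$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. The map $\Proj$ clips each coordinate to $[0,1]$. For $z\in\mathbb R^D$, let
\[
\Phi(z)=\max_{\mu\in[0,1]^D}\ip{\mu}{z}=\sum_x\max\{z(x),0\}.
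\]
This function is subadditive. If the entries of $z$ sum to zero, then $\Phi(z)=\Phi(-z)=\|z\|_1/2$.

\paragraph{Reinforcement learning.} The environment is an episodic Markov Decision Process (MDP) with $S$ states, an action set $\mathcal A$ of size $A\ge2$, horizon $H$, and unknown transitions $P_h(\cdot\mid s,a)$. We write $P_hV(s,a)=\sum_{s'}P_h(s'\mid s,a)V(s')$. A policy $\pi=\{\pi_h\}_{h=1}^H$ has state visitation distributions $\nu^\pi_h$ and state-action visitation distributions $d^\pi_h(s,a)=\nu^\pi_h(s)\pi_h(a\mid s)$. We stack these into vectors $\nu^\pi\in\mathbb R^{HS}$ and $d^\pi\in\mathbb R^{HSA}$. The return of $\pi$ under a reward $r\in[0,1]^{HSA}$ is $\ip r{d^\pi}$.

\paragraph{Adversarial imitation learning.} Let $\nu^E$ and $d^E$ be the visitation distributions of the expert policy $\pi^E$. Before interacting, the agent receives distributions $q=\{q_h\}_{h=1}^H$ on state-action pairs that estimate $d^E$. It is not told their error
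\[
\eps=\Phi(d^E-q)=\sum_{h=1}^H\TV(d^E_h,q_h).
\]
In round $k\in[K]$ the agent selects a policy $\pi^k$ and observes $B$ independent trajectories from it. We write $\nu^k,d^k$ for the visitation distributions of $\pi^k$, and $\hat\nu^k,\hat d^k$ for their empirical versions.

\begin{definition}[AIL Regret, \citealp{shani2022}]
\[
\RAIL=\max_{r\in[0,1]^{HSA}}\sum_{k=1}^K\ip{r}{d^E-d^k}=\Phi\Big(\sum_{k=1}^K(d^E-d^k)\Big).
\]
\end{definition}

Factor $q_h(s,a)=p_h(s)\bar\pi_h(a\mid s)$, with $\bar\pi_h(\cdot\mid s)$ uniform if $p_h(s)=0$. Thus $\bar\pi$ is the behavioral cloning policy. The \emph{deviation} of a policy $\pi$ is
\[
\dev(\pi)=\sum_{h=1}^H\E_{s\sim\nu^\pi_h}\big[\TV(\pi_h(\cdot\mid s),\bar\pi_h(\cdot\mid s))\big].
\]
The regret ranges over state-action rewards. The next lemma shows that it is enough to learn rewards on states, provided that we pay for deviations.

\begin{lemma}\label{lem:decomp}
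We have $\Phi(p-\nu^E)\le\eps$ and $\dev(\pi^E)\le2\eps$. For any $\mu^1,\dots,\mu^K\in[0,1]^{HS}$,
\[
\RAIL\le2\eps K+\sum_{k=1}^K\dev(\pi^k)+\underbrace{\sum_{k=1}^K\ip{\mu^k}{\nu^E-\nu^k}}_{\Reg_\pi}+\underbrace{\max_{\mu\in[0,1]^{HS}}\sum_{k=1}^K\ip{\mu-\mu^k}{p-\nu^k}}_{\Reg_\mu}.
\]
\end{lemma}
\begin{proof}
Marginalization does not increase total variation, so $\Phi(p-\nu^E)\le\eps$. For $y\in\mathbb R^{HS}$, let $y\bar\pi$ have entries $y_h(s)\bar\pi_h(a\mid s)$. Then $\Phi(y\bar\pi)=\Phi(y)$ and $\dev(\pi)=\Phi(d^\pi-\nu^\pi\bar\pi)$. The identity $d^E-\nu^E\bar\pi=(d^E-q)+(p-\nu^E)\bar\pi$ gives $\dev(\pi^E)\le2\eps$. The identity $d^E-d^k=(d^E-q)+(p-\nu^k)\bar\pi+(\nu^k\bar\pi-d^k)$ gives
\[
\RAIL\le\eps K+\Phi\Big(\sum_k(p-\nu^k)\Big)+\sum_k\dev(\pi^k).
\]
The middle term equals $\Reg_\mu+\Reg_\pi+\sum_k\ip{\mu^k}{p-\nu^E}$, and this last sum is at most $\eps K$.
\end{proof}

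\paragraph{Remark.} The setting of \citet{chen2024} is $\eps=0$. In that case the policy $\bar\pi$ has zero regret, so the question of the best possible algorithm is meaningful only if $\eps>0$ is allowed. Cloning then has regret at most $2H\eps K$ by Lemma~\ref{lem:couple}, and it does lose a factor of order $H$ on the instances in Appendix~\ref{app:lower}. The purpose of interaction is to remove this factor. We make no assumption on how $q$ is produced. For example, the empirical distribution of $N_E$ expert trajectories has $\E[\eps]\le\frac H2\sqrt{SA/N_E}$.

\section{Off-Policy Adversarial Imitation Learning}\label{sec:results}

Our policy update is designed so that $\Reg_\pi$ contains a negative multiple of $\sum_k\dev(\pi^k)$. This negative term absorbs the deviation term in Lemma~\ref{lem:decomp} and the distribution shift caused by the buffer. The same penalty also absorbs the first-order error of the estimated model. Algorithm~\ref{alg:main} summarizes the method. Proofs not given in this section are in the Appendix. Throughout, $\delta\in(0,1)$ and
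\[
\iota=\log(5HSAK^2B/\delta),\qquad W=4HSA\,(1+6S\iota^2/B).
\]
All high-probability statements about a given algorithm hold on a single \emph{good event}. It is defined in Appendix~\ref{app:event} and has probability at least $1-\delta$.

\begin{algorithm}[t]
\caption{Anchored Off-Policy AIL}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} estimate $q=p\bar\pi$, buffer sizes $N(k)$, step size $\eta$. Set $\mu^1=0\in\mathbb R^{HS}$.
\For{$k=1$ \textbf{to} $K$}
\State Compute $\pi^k$ from $\mu^k$ by \eqref{eq:Q} and \eqref{eq:V}.
\State Run $\pi^k$ for $B$ episodes and store the trajectories.
\State Compute $\mu^{k+1}$ by the sliding update \eqref{eq:slide} or the lazy update \eqref{eq:lazy}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Anchored Off-Policy AIL}

\paragraph{Policy updates.} Let $n^k_h(s,a)$ be the number of visits to $(s,a)$ at step $h$ before round $k$. Let $\hat P^k$ be the corresponding empirical transitions, taken to be uniform at unvisited pairs. Set $w^k_h(s,a)=\min\{2,\,2S\iota/n^k_h(s,a)\}$. Starting from $V^k_{H+1}=0$, we compute for $h=H,\dots,1$
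\begin{align}
Q^k_h(s,a)&=\min\Big\{\hat P^k_hV^k_{h+1}(s,a)+2\sqrt{w^k_h(s,a)\Var_{\hat P^k_h(\cdot\mid s,a)}(V^k_{h+1})}+Hw^k_h(s,a),\ H-h\Big\},\label{eq:Q}\\
V^k_h(s)&=\mu^k_h(s)+\max_{x\in\Delta(\mathcal A)}\Big\{\ip{x}{Q^k_h(s,\cdot)}-2\,\TV(x,\bar\pi_h(\cdot\mid s))\Big\},\label{eq:V}
\end{align}
and let $\pi^k_h(\cdot\mid s)$ be a maximizer in \eqref{eq:V}. One maximizer draws an action from $\bar\pi_h(\cdot\mid s)$ and replaces it by a greedy action if this raises $Q^k_h$ by more than $2$. This follows by writing $\TV$ as the smallest probability of disagreement over all couplings.

Two policies of small deviation generate the same trajectory most of the time.

\begin{lemma}\label{lem:couple}
The trajectories of any two policies $\pi,\pi'$ can be coupled so that they differ with probability at most $\dev(\pi)+\dev(\pi')$. Consequently,
\[
\Phi(\nu^\pi-\nu^{\pi'})\le\Phi(d^\pi-d^{\pi'})\le H\big(\dev(\pi)+\dev(\pi')\big).
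\]
\end{lemma}

When we compare $\pi^k$ with the expert, model errors on the shared part of the two trajectories cancel. Only errors after the trajectories separate have to be paid for. This yields a bound with no term of order $\sqrt K$.

\begin{theorem}\label{thm:policy}
On the good event, the policy updates \eqref{eq:Q} and \eqref{eq:V} satisfy
\[
\Reg_\pi\le\frac73K\,\dev(\pi^E)-\frac53\sum_{k=1}^K\dev(\pi^k)+48H^2W.
\]
\end{theorem}

\paragraph{Reward updates.} Let $g^k=p-\nu^k$ and $\hat g^k=p-\hat\nu^k$. If the buffer holds the last $N(k)\in[k]$ rounds, the gradient of the uncorrected off-policy objective is
\[
\tilde g^k=\frac1{N(k)}\sum_{j=k-N(k)+1}^k\hat g^j .
\]
The \emph{sliding update} is the projected gradient step of \citet{chen2024}. For a fixed $N\in[K]$, it is
\begin{equation}\label{eq:slide}
\mu^{k+1}=\Proj(\mu^k+\eta\tilde g^k),\qquad N(k)=\min\{k,N\}.
\end{equation}
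The \emph{lazy update} allows any schedule $N(k)$. It steps from the unprojected parameter that was in force when the oldest data in the buffer were collected:
\begin{equation}\label{eq:lazy}
z^1=0,\qquad z^{k+1}=z^{k+1-N(k)}+\eta N(k)\tilde g^k,\qquad\mu^{k+1}=\Proj(z^{k+1}).
\end{equation}
By induction $z^{k+1}=\eta\sum_{j\le k}\hat g^j$, so this is dual averaging for every schedule. For the full buffer $N(k)=k$, it maximizes the replay objective with weight decay, $\ip\mu{\tilde g^k}-\|\mu\|_2^2/(2\eta k)$.

We state the next result for state rewards, with dimension $D=HS$. It also holds for state-action rewards, with $D=HSA$, $g^k=q-d^k$ and $\hat g^k=q-\hat d^k$.

\begin{theorem}\label{thm:reward}
For any policy updates and any $\eta>0$, on the good event the sliding update satisfies
\[
\max_{\mu\in[0,1]^D}\sum_{k=1}^K\ip{\mu-\mu^k}{g^k}\le\frac D{2\eta}+\underbrace{4\eta N\sum_{k=1}^K\|g^k\|_2^2+12H(N-1)}_{\textit{cost of old data}}+\underbrace{\frac{12\eta HK\iota}B+3\sqrt{\frac{DHK\iota}B}}_{\textit{sampling noise}}.
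\]
The lazy update satisfies the same inequality with $N$ replaced by $1$.
\end{theorem}

The buffer size multiplies the squared mean gradients, but not the sampling noise. By Lemma~\ref{lem:couple}, the mean gradients are controlled by the deviations.

\paragraph{Main result.} We now combine the two updates.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with the sliding update, any $N\in[K]$, and $\eta=\min\{1/(12HN),\sqrt{SB/(24K\iota)}\}$. With probability at least $1-\delta$,
\[
\RAIL\le\underbrace{9\eps K}_{\textit{expert estimate}}+\underbrace{8H\sqrt{SK\iota/B}}_{\textit{sampling noise}}+\underbrace{192H^3SA\,(1+6S\iota^2/B)}_{\textit{unknown transitions}}+\underbrace{18H^2SN}_{\textit{old data}}.
\]
For the lazy update with any schedule $N(k)$, including $N(k)=k$, the same holds with $N$ replaced by $1$ in both $\eta$ and the bound.
\end{theorem}
\begin{proof}
Write $\Sigma=\sum_k\dev(\pi^k)$. The entries of $g^k$ lie in $[-1,1]$, so Lemmas~\ref{lem:decomp} and~\ref{lem:couple} give
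\[
\|g^k\|_2^2\le2\Phi(p-\nu^k)\le2\eps+2H(\dev(\pi^k)+2\eps)\le2H(\dev(\pi^k)+3\eps).
\]
Since $\eta\le1/(12HN)$, we obtain $4\eta N\sum_k\|g^k\|_2^2\le\frac23\Sigma+2\eps K$. The choice of $\eta$ also gives
\[
\frac{HS}{2\eta}+\frac{12\eta HK\iota}{B}\le6H^2SN+2\sqrt6\,H\sqrt{SK\iota/B}.
\]
Theorems~\ref{thm:policy} and~\ref{thm:reward} therefore yield
\[
\Reg_\pi\le\tfrac{14}3\eps K-\tfrac53\Sigma+48H^2W,\qquad
\Reg_\mu\le2\eps K+\tfrac23\Sigma+8H\sqrt{SK\iota/B}+18H^2SN.
\]
Substitute these into Lemma~\ref{lem:decomp}. The coefficient of $\Sigma$ is $1-\frac53+\frac23=0$, and that of $\eps K$ is $2+\frac{14}3+2<9$.
\end{proof}

To compare with \eqref{eq:old}, take $\eps=0$. That bound exceeds the trivial bound $HK$ unless $K\ge H^2S^2A$. In this range, $H^3S^2A\le\sqrt{H^4S^2AK}$ and $H^2S(N-1)\le H^2A(N-1)\sqrt K$. Hence Theorem~\ref{thm:main} is at least as strong, up to logarithmic factors, wherever \eqref{eq:old} is informative. Its coefficient of $\sqrt K$ is smaller by a factor of at least $H\sqrt{SAB}$, again up to logarithms, and it is sublinear for every $N=o(K)$ even with the sliding update.

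\subsection{Sample Optimal Off-Policy AIL}

Dividing Theorem~\ref{thm:main} by $K$ bounds the number of episodes needed for a given accuracy.

\begin{corollary}
Run Algorithm~\ref{alg:main} with $B=1$ and the lazy update, and return the uniform mixture of $\pi^1,\dots,\pi^K$. For $\alpha\in(0,H]$, a number of episodes
\[
K=\tilde O\Big(\frac{H^2S}{\alpha^2}+\frac{H^3S^2A}{\alpha}\Big)
\]
ensures that, with probability at least $1-\delta$, the return of the mixture is within $9\eps+\alpha$ of that of the expert for all rewards in $[0,1]^{HSA}$ simultaneously.
\end{corollary}

The factor $H^3S^2A$ multiplies $1/\alpha^2$ in the bound of \citet{xu2023}, and here it multiplies only $1/\alpha$. The price is a larger absolute constant in front of $\eps$. The next theorem shows that the leading term cannot be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $S,A,H\ge2$, $KB\ge S$ and $0\le\eps\le H/2$. For every algorithm that observes only $q$ and its own trajectories, there are an MDP, an expert and an estimate $q$ of error at most $\eps$ such that
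\[
\E[\RAIL]\ge c\Big(\eps K+\min\big\{H\eps K,\ H\sqrt{SK/B}\big\}\Big).
\]
\end{theorem}

Taking $\eps=\sqrt{S/(KB)}$ shows that any guarantee of the form $C\eps K+R$, with $R$ independent of $\eps$, must have $R\ge(cH-C)\sqrt{SK/B}$. The upper and lower bounds in fact agree at every error level.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}, suppose that $K\ge H^4SA^2(B+S)^2/B$. Then the minimax expected regret over instances of error at most $\eps$ is $\tilde\Theta\big(\eps K+\min\{H\eps K,H\sqrt{SK/B}\}\big)$.
\end{corollary}
\begin{proof}
The condition on $K$ gives $H^3SA(1+S/B)\le H\sqrt{SK/B}$. If $\eps K\le\sqrt{SK/B}$, play $\bar\pi$, whose regret is at most $2H\eps K$. Otherwise apply Theorem~\ref{thm:main} with the lazy update and $\delta=1/K$.
\end{proof}

\subsection{Mirror Descent AIL with a Full Buffer}\label{sec:full}

We finally return to the algorithm of \citet{chen2024}, in their setting $q=d^E$. It uses no behavioral cloning. Its rewards $\mu^k\in[0,1]^{HSA}$ follow the sliding update \eqref{eq:slide} with $\hat g^k=d^E-\hat d^k$. The policy $\pi^1$ is uniform. With $r^k=\mu^{k+1}$ denoting the freshly updated reward and $\hat V^k_{H+1}=0$, the policy update is
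\begin{equation}\label{eq:md}
\begin{gathered}
\hat Q^k_h=\min\big\{r^k_h+b^k_h+\hat P^k_h\hat V^k_{h+1},\ H-h+1\big\},\qquad
\hat V^k_h(s)=\ip{\pi^k_h(\cdot\mid s)}{\hat Q^k_h(s,\cdot)},\\
\pi^{k+1}_h(a\mid s)\propto\pi^k_h(a\mid s)\exp\big(\sigma\hat Q^k_h(s,a)\big).
\end{gathered}
\end{equation}
They do not spell out the optimistic bonus, and we take the usual Hoeffding-type choice $b^k=H\sqrt{w^k}$. Their step sizes are $\sigma_0=\sqrt{2\log A/(H^2K)}$ and $\eta_0=\sqrt{SA/K}$.

\begin{theorem}\label{thm:full}
For the algorithm given by \eqref{eq:slide} and \eqref{eq:md}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $N\in[K]$, $\sigma=\sigma_0$ and $\eta=\eta_0/\sqrt N$, then $\RAIL\le\tilde O\big(\sqrt{H^4S^2AK}+\sqrt{H^2SANK}\big)$.
\item[(b)] If $N=K$, $\sigma=\sqrt{\log A}/(HK^{3/4})$ and $\eta\ge\sqrt K$, then
\[
\RAIL\le\tilde O\big(\sqrt{H^4S^2AK}+(H^2+H\sqrt{SA})K^{3/4}\big).
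\]
\item[(c)] If $N=K\ge2^{12}$, $\sigma=\sigma_0$ and $\eta=\eta_0$, then
\[
\RAIL\le O\big(H^2\sqrt{SA}\,K/\log K\big)+\tilde O\big(H^2S\sqrt A\,K^{7/12}\big).
\]
\item[(d)] If $N\ge\kappa K$, $\sigma=\sigma_0$ and $\eta=\eta_0$, then $\RAIL=o(K)$ as $K\to\infty$ with $\kappa>0$ and $H,S,A,B,\delta$ fixed.
\end{enumerate}
\end{theorem}

Parts (b) to (d) do not require the buffer to be close to the current visitation distribution. They use the fact that the reward is nearly a best response to the buffer. Parts (c) and (d) also use the fact that the policy is nearly a best response to the sum of the past optimistic rewards.

\section{Conclusion}

We showed that off-policy AIL can attain regret $O(\eps K)+\tilde O(H\sqrt{SK/B})$ plus a term polylogarithmic in $K$, without importance sampling and without discarding data. This rate is optimal among guarantees that lose only a constant factor on $\eps$. We also proved that the algorithm of \citet{chen2024} converges with a full replay buffer.

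Several questions remain. We do not know whether the additive term $H^3SA(1+S/B)$ or the rates in Theorem~\ref{thm:full} are sharp. Our lower bound is for a worst-case estimate $q$, and fewer interactions may suffice when complete independent expert trajectories are available. Finally, our results are theoretical and tabular, and we leave experiments and function approximation to future work.

\appendix
\section{Proofs of the Results in Section~\ref{sec:results}}

\subsection{The Good Event}\label{app:event}

Let $\xi^k=\hat g^k-g^k$. This is the average of $B$ martingale differences, one per trajectory, each of Euclidean norm at most $\sqrt{2H}$. Let $\mathcal J=\{j:2N-1\le j\le K-N+1\}$, and for $j\in\mathcal J$ let $\bar\mu^j=\frac1N\sum_{i=j-N+1}^j\mu^i$. For the lazy update, put $N=1$ in these definitions. Note that $\bar\mu^j$ is determined before round $j$. The good event is that the following hold for all $k,h,s,a$ and all intervals $I\subseteq[K]$:
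\begin{align}
\Big\|\sqrt{\hat P^k_h(\cdot\mid s,a)}-\sqrt{P_h(\cdot\mid s,a)}\Big\|_2^2&\le w^k_h(s,a),\label{eq:e1}\\
n^k_h(s,a)&\ge\frac B2\sum_{j<k}d^j_h(s,a)-\iota,\label{eq:e2}\\
\Big\|\sum_{j\in I}\xi^j\Big\|_2^2&\le4H|I|\iota/B,\label{eq:e3}\\
\sum_{j\in\mathcal J}\ip{\bar\mu^j}{\xi^j}&\le H\sqrt{K\iota/B}.\label{eq:e4}
\end{align}

\begin{lemma}\label{lem:event}
The good event has probability at least $1-\delta$. On this event, $\sum_{k=1}^K\ip{w^k}{d^k}\le W$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:e1} is at most $2$, and it is also at most the KL divergence of the two distributions. The successors observed from $(h,s,a)$ form a prefix of an i.i.d.\ sequence. The empirical distribution $\hat P$ of $n$ i.i.d.\ samples from a distribution $P$ on $S$ points satisfies $\Prob(\KL(\hat P\|P)>t)\le(n+1)^Se^{-nt}$ \citep[Theorem 11.2.1]{cover2006}. For $t=2S\iota/n$ and $n\le KB$, this is at most $e^{-\iota}$. So \eqref{eq:e1} fails with probability at most $HSAKBe^{-\iota}$.

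A Bernoulli variable $X$ satisfies $\E e^{-X}\le e^{-\E X/2}$. Hence $\exp\big(\frac B2\sum_{j<k}d^j_h(s,a)-n^k_h(s,a)\big)$ is a supermartingale starting from $1$. By Ville's inequality, \eqref{eq:e2} fails with probability at most $HSAe^{-\iota}$.

A sum $M$ of $n$ martingale differences of norm at most $b$ in a Hilbert space satisfies $\Prob(\|M\|\ge t)\le2e^{-t^2/(2nb^2)}$ \citep[Theorem 3.5]{pinelis1994}. With $n=B|I|$ and $b=\sqrt{2H}/B$, this shows that \eqref{eq:e3} fails with probability at most $2K^2e^{-\iota}$. The sum in \eqref{eq:e4} has at most $KB$ martingale increments, each in a predictable interval of length $H/B$. By the Azuma--Hoeffding inequality, \eqref{eq:e4} fails with probability at most $e^{-\iota}$. The four failure probabilities add up to at most $\delta$.

For the second claim, fix $x=(h,s,a)$ and let $M_k=\sum_{j\le k}d^j(x)$. The rounds with $M_{k-1}<1$ have total mass at most $2$, so they contribute at most $4$ to $\sum_kw^k(x)d^k(x)$. In the other rounds, \eqref{eq:e2} gives
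\[
w^k(x)\le\frac{6S\iota}{n^k(x)+2S\iota}\le\frac{12S\iota}{BM_{k-1}},
\qquad\text{and}\qquad
\frac{d^k(x)}{M_{k-1}}\le2\log\frac{M_k}{M_{k-1}}.
\]
These rounds contribute at most $24S\iota\log(K)/B\le24S\iota^2/B$. Summing over $x$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

\begin{proof}
Start both trajectories from the same initial state. While they agree, draw the two actions from a maximal coupling, and use the same next state if the actions coincide. Let $\tau$ be the first step at which the actions differ, with $\tau=H+1$ if there is none. From then on, let the trajectories evolve independently. Each trajectory has the correct law.

The probability that $\tau\ge h$ and that the common state at step $h$ is $s$ is at most both $\nu^\pi_h(s)$ and $\nu^{\pi'}_h(s)$. Therefore
\begin{equation}\label{eq:tau}
\Prob(\tau=h)\le\sum_s\min\{\nu^\pi_h(s),\nu^{\pi'}_h(s)\}\,\TV(\pi_h(\cdot\mid s),\pi'_h(\cdot\mid s)).
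\end{equation}
Apply the triangle inequality through $\bar\pi_h(\cdot\mid s)$ and sum over $h$. This gives $\Prob(\tau\le H)\le\dev(\pi)+\dev(\pi')$. Finally, $\TV(\nu^\pi_h,\nu^{\pi'}_h)\le\TV(d^\pi_h,d^{\pi'}_h)\le\Prob(\tau\le H)$ for each $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}

\begin{proof}
Fix a round $k$, and drop the superscript $k$ from $Q,V,w$ and $\hat P$. By backward induction, $0\le Q_h\le H-h$ and $0\le V_h\le H-h+1$. The lower bound on $V_h$ follows by taking $x=\bar\pi_h(\cdot\mid s)$ in \eqref{eq:V}. Define
\[
\zeta_h=Q_h-P_hV_{h+1},\qquad v_h(s,a)=\Var_{P_h(\cdot\mid s,a)}(V_{h+1}).
\]

\emph{Step 1: the size of $\zeta$.} Let $P,P'$ be distributions with $\|\sqrt{P'}-\sqrt P\|_2^2\le w$, and let $V$ take values in $[0,H]$. We have
\[
(P'-P)V=\sum_{s}\Big[2\sqrt{P(s)}\big(\sqrt{P'(s)}-\sqrt{P(s)}\big)+\big(\sqrt{P'(s)}-\sqrt{P(s)}\big)^2\Big]\big(V(s)-PV\big).
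\]
The Cauchy--Schwarz and triangle inequalities give the standard estimates
\begin{gather*}
|(P'-P)V|\le2\sqrt{w\Var_P(V)}+Hw,\\
\sqrt{\Var_{P'}(V)}\le\big\|\sqrt{P'}\,(V-PV)\big\|_2\le\sqrt{\Var_P(V)}+H\sqrt w.
\end{gather*}
By \eqref{eq:e1}, these apply to the true and empirical transitions in either order. The first estimate, with the empirical variance, shows that both arguments of the minimum in \eqref{eq:Q} are at least $P_hV_{h+1}$. Using both estimates with the true variance then gives
\begin{equation}\label{eq:surplus}
0\le\zeta_h\le4\sqrt{w_hv_h}+4Hw_h .
\end{equation}

\emph{Step 2: comparison with the expert.} Since $Q_h=\zeta_h+P_hV_{h+1}$, equation \eqref{eq:V} is the Bellman optimality equation, under the true transitions, for the objective $\ip{\mu^k}{\nu^\pi}+\ip\zeta{d^\pi}-2\,\dev(\pi)$. So $\pi^k$ maximizes this objective, and
\begin{equation}\label{eq:compare}
\ip{\mu^k}{\nu^E-\nu^k}\le2\,\dev(\pi^E)-2\,\dev(\pi^k)+\ip\zeta{d^k-d^E}.
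\end{equation}
Couple $\pi^k$ and $\pi^E$ as in Appendix~\ref{app:couple}, and let $(s_h,a_h)_{h=1}^H$ be the trajectory of $\pi^k$. Expectations below are over this coupling, with the data held fixed. Put
\[
\theta=\Prob(\tau\le H),\qquad X=\E\sum_{h=\tau}^H\zeta_h(s_h,a_h),\qquad Y=\E\sum_{h=\tau}^Hv_h(s_h,a_h),\qquad\omega=\ip w{d^k}.
\]
The two trajectories agree before step $\tau$, and $\zeta\ge0$. Hence $\ip\zeta{d^k-d^E}\le X$.

\emph{Step 3: the variance after separation.} We use a total variance argument \citep{azar2017}, started at $\tau$. Set $Q_{H+1}=0$. For $h<H$ we have $0\le V_{h+1}(s)\le1+\ip{\pi^k_{h+1}(\cdot\mid s)}{Q_{h+1}(s,\cdot)}$. By Jensen's inequality,
\[
V_{h+1}(s)^2\le\ip{\pi^k_{h+1}(\cdot\mid s)}{Q_{h+1}(s,\cdot)^2}+2H .
\]
Also $(P_hV_{h+1})^2=(Q_h-\zeta_h)^2\ge Q_h^2-2H\zeta_h$. It follows that
\[
v_h(s_h,a_h)\le\E\big[Q_{h+1}(s_{h+1},a_{h+1})^2\mid\mathcal F_h\big]-Q_h(s_h,a_h)^2+2H+2H\zeta_h(s_h,a_h),
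\]
where $\mathcal F_h$ is generated by both trajectories up to and including the actions at step $h$. For $h=H$ this inequality is trivial. Multiply it by the $\mathcal F_h$-measurable indicator of $\{\tau\le h\}$, sum over $h$, and take expectations. The squares telescope to a nonpositive quantity, so
\begin{equation}\label{eq:ltv}
Y\le2H^2\theta+2HX .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:surplus}, the Cauchy--Schwarz inequality, the AM--GM inequality and \eqref{eq:ltv},
\[
X\le4\sqrt{\omega Y}+4H\omega\le\frac Y{8H^2}+36H^2\omega\le\frac\theta4+\frac X4+36H^2\omega .
\]
Thus $X\le\theta/3+48H^2\omega$. Lemma~\ref{lem:couple} gives $\theta\le\dev(\pi^k)+\dev(\pi^E)$, and \eqref{eq:compare} becomes
\[
\ip{\mu^k}{\nu^E-\nu^k}\le\tfrac73\dev(\pi^E)-\tfrac53\dev(\pi^k)+48H^2\ip{w^k}{d^k}.
\]
Sum over $k$ and apply Lemma~\ref{lem:event}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reward}}

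\begin{proof}
We use the following standard inequality \citep{orabona2019}. Let $\mu^k$ be the iterates of projected gradient ascent on $[0,1]^D$ from any starting point, or of dual averaging from $0$, with step size $\eta$ and arbitrary gradients $y^k$. Then every $\mu\in[0,1]^D$ satisfies
\begin{equation}\label{eq:ogd}
\sum_k\ip{\mu-\mu^k}{y^k}\le\frac D{2\eta}+\frac\eta2\sum_k\|y^k\|_2^2 .
\end{equation}

Consider the sliding update and fix $\mu$. At most $3(N-1)$ rounds lie outside $\mathcal J$. Since $\|g^j\|_1\le2H$, they contribute at most $6H(N-1)$ to the regret. We may therefore assume that $\mathcal J$ is nonempty. Let $G=\sum_{k=1}^K\|g^k\|_2^2$ and $\tilde G=\sum_{k=N}^K\|\tilde g^k\|_2^2$. By Jensen's inequality and \eqref{eq:e3},
\begin{equation}\label{eq:G}
\tilde G\le2G+\frac{8HK\iota}{NB}.
\end{equation}
The projection is nonexpansive, so for $k\ge2N-1$ and $k-N<i\le k$,
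\begin{equation}\label{eq:move}
\|\mu^k-\mu^i\|_2\le\eta\sum_{l=k-N+1}^{k-1}\|\tilde g^l\|_2 .
\end{equation}
All indices $l$ in this sum are at least $N$. For $j\in\mathcal J$, write
\begin{equation}\label{eq:three}
\ip{\mu-\mu^j}{g^j}=\ip{\mu-\bar\mu^j}{\hat g^j}+\ip{\bar\mu^j-\mu^j}{g^j}+\ip{\bar\mu^j-\mu}{\xi^j}.
\end{equation}
We bound the sums of these three terms in turn.

Apply \eqref{eq:ogd} from round $2N-1$ onward. Together with \eqref{eq:move} and $ab\le(a^2+b^2)/2$, this gives
\[
\sum_{k=2N-1}^K\ip{\mu-\mu^{k-N+1}}{\tilde g^k}\le\frac D{2\eta}+\frac\eta2\tilde G+\eta(N-1)\tilde G\le\frac D{2\eta}+\eta N\tilde G .
\]
Expand each $\tilde g^k$ on the left. For $j\in\mathcal J$, the coefficient of $\hat g^j$ is $\frac1N\sum_{k=j}^{j+N-1}(\mu-\mu^{k-N+1})=\mu-\bar\mu^j$. For other $j$, the coefficient has entries in $[-1,1]$, and $\|\hat g^j\|_1\le2H$. Hence
\[
\sum_{j\in\mathcal J}\ip{\mu-\bar\mu^j}{\hat g^j}\le\frac D{2\eta}+\eta N\tilde G+6H(N-1).
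\]
For the second term in \eqref{eq:three}, inequality \eqref{eq:move} gives
\[
\sum_{j\in\mathcal J}\ip{\bar\mu^j-\mu^j}{g^j}\le\eta\sum_{j\in\mathcal J}\ \sum_{l=j-N+1}^{j-1}\|\tilde g^l\|_2\|g^j\|_2\le\frac{\eta N}2(\tilde G+G).
\]
For the third term, use \eqref{eq:e3}, \eqref{eq:e4}, $\|\mu\|_2\le\sqrt D$ and $D\ge H$ to get
\[
\sum_{j\in\mathcal J}\ip{\bar\mu^j-\mu}{\xi^j}\le H\sqrt{K\iota/B}+2\sqrt{DHK\iota/B}\le3\sqrt{DHK\iota/B}.
\]
By \eqref{eq:G}, we have $\frac32\eta N\tilde G+\frac12\eta NG\le4\eta NG+12\eta HK\iota/B$. Adding the bounds proves the claim.

For the lazy update, \eqref{eq:ogd} holds with $y^k=\hat g^k$. The argument above then applies with $N=1$ and $\hat g^k$ in place of $\tilde g^k$. In this case $\bar\mu^j=\mu^j$, so \eqref{eq:move} is not needed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
It suffices to prove a lower bound for each of the two summands. Label two of the actions $0$ and $1$.

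For the first summand, take an MDP that never leaves its initial state, and let each $q_h$ be uniform over actions $0$ and $1$ at that state. Consider the two experts that at every step play action $1$ with probability $\frac12\pm\frac\eps H$, and action $0$ otherwise. The estimate $q$ has error $\eps$ for both, and the observations of the agent do not depend on the expert. The two visitation distributions are at $\Phi$-distance $2\eps$. So the two regrets add up to at least $2\eps K$, and one of them has expectation at least $\eps K$.

For the second summand we use Assouad's method. Let $m=\lfloor S/2\rfloor$ and
\[
\gamma=\min\Big\{\frac\eps2,\ \frac19\sqrt{\frac m{KB}}\Big\}\le\frac19 .
\]
We use the states $(i,0)$ and $(i,1)$ for $i\in[m]$, and the initial state is $(i,0)$ with $i$ uniform. Fix $\theta\in\{-1,1\}^m$. At step $1$, action $a$ moves $(i,0)$ to $(i,1)$ with probability $\frac14+\frac12\mathbf 1\{a=1\}+\gamma\theta_i$. Otherwise the state is unchanged, and it never changes at later steps.

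At step $1$ the expert plays action $1$ with probability $\frac12-2\gamma\theta_i$. In all other cases it plays action $0$. Then $\nu^E_h$ is uniform over the $2m$ states for every $h\ge2$. Let $q_h=d^E_h$ for $h\ge2$, and let $q_1$ be uniform over the pairs $((i,0),a)$ with $a\in\{0,1\}$. This estimate does not depend on $\theta$, and its error is $2\gamma\le\eps$.

Put $y_i=\frac1{2K}\sum_k\pi^k_1(1\mid(i,0))-\frac14$. The state marginals at steps $2,\dots,H$ give
\[
\RAIL\ge\frac{K(H-1)}m\sum_{i=1}^m|y_i+\gamma\theta_i| .
\]
Let $\Prob_+$ and $\Prob_-$ be the laws of the whole interaction under two vectors $\theta$ that differ only in $\theta_i=\pm1$. An episode starts at $(i,0)$ with probability $1/m$. Its first transition then has one of two Bernoulli laws, whose parameters lie in $[\frac18,\frac78]$ and differ by $2\gamma$. By the chain rule and the bound of KL divergence by $\chi^2$ divergence,
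\[
\KL(\Prob_+\|\Prob_-)\le\frac{KB}m\cdot\frac{4\gamma^2}{7/64}<\frac12 .
\]
Pinsker's inequality gives $\TV(\Prob_+,\Prob_-)\le\frac12$. Since $|y+\gamma|+|y-\gamma|\ge2\gamma$ for every $y$, we obtain $\E_+|y_i+\gamma|+\E_-|y_i-\gamma|\ge\gamma$. Averaging over $\theta$ shows that some instance has expected regret at least $K(H-1)\gamma/2$. This is at least a constant multiple of $\min\{H\eps K,H\sqrt{SK/B}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

We work on the good event, with $g^k=d^E-d^k$. Define
\[
u^k_h=\hat Q^k_h-P_h\hat V^k_{h+1},\qquad R=\frac{H\log A}\sigma+\frac{\sigma H^3K}8,\qquad\Gamma=2\sum_{k=1}^K\ip{b^k}{d^k}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:event}, $\Gamma\le2H\sqrt{HKW}=\tilde O(\sqrt{H^4S^2AK})$. For $\sigma=\sigma_0$ we have $R\le H^2\sqrt{K\log A}$.

Since $\TV(P,P')\le\|\sqrt P-\sqrt{P'}\|_2$, inequality \eqref{eq:e1} gives $|(\hat P^k_h-P_h)\hat V^k_{h+1}|\le b^k_h$. Also $r^k_h+P_h\hat V^k_{h+1}\le H-h+1$. Hence $r^k\le u^k\le r^k+2b^k$, and $u^k$ has entries in $[0,H]$. The bonuses are nonincreasing in $k$, so
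\begin{equation}\label{eq:ru}
\ip{r^k}{g^j}\le\ip{u^k}{g^j}+2\ip{b^j}{d^j}\qquad\text{for all }j\le k .
\end{equation}
We first prove one lemma for each player.

\begin{lemma}\label{lem:ew}
For every $0\le i\le K$ and every policy $\pi$,
\[
\sum_{j\le i}\ip{u^j}{d^\pi-d^j}\le R\qquad\text{and}\qquad\sum_{j\le i}\ip{u^j}{d^{i+1}-d^j}\ge0 .
\]
\end{lemma}
\begin{proof}
Telescoping along a trajectory of $\pi$ gives
\[
\ip{u^j}{d^\pi}=\E\big[\hat V^j_1(s_1)\big]+\sum_h\E_\pi\big[\hat Q^j_h(s_h,a_h)-\hat V^j_h(s_h)\big].
\]
The last sum vanishes for $\pi=\pi^j$. With $C^i_h=\sum_{j\le i}\hat Q^j_h$ and $U^i_h=\sum_{j\le i}\hat V^j_h$, it follows that
\begin{equation}\label{eq:pdl}
\sum_{j\le i}\ip{u^j}{d^\pi-d^j}=\sum_h\E_\pi\big[C^i_h(s_h,a_h)-U^i_h(s_h)\big].
\end{equation}
Fix $(h,s)$ and suppress it from the notation. Let $\Lambda^i=\sigma^{-1}\log\big(\frac1A\sum_ae^{\sigma C^i(a)}\big)$. Then $\Lambda^j-\Lambda^{j-1}=\sigma^{-1}\log\ip{\pi^j}{e^{\sigma\hat Q^j}}$. By Jensen's inequality and Hoeffding's lemma, this lies between $\hat V^j$ and $\hat V^j+\sigma H^2/8$. So $U^i\le\Lambda^i\le U^i+\sigma H^2K/8$, and
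\[
\max_aC^i(a)\le\Lambda^i+\frac{\log A}\sigma\le U^i+\frac RH,\qquad
\ip{\pi^{i+1}}{C^i}=\Lambda^i+\frac{\KL(\pi^{i+1}\|\pi^1)}\sigma\ge U^i .
\]
Substituting these into \eqref{eq:pdl} proves both claims.
\end{proof}

Taking $\pi=\pi^E$ in Lemma~\ref{lem:ew} and using \eqref{eq:ru}, we obtain
\begin{equation}\label{eq:pol}
\sum_{k=1}^K\ip{r^k}{g^k}\le R+\Gamma .
\end{equation}
Let $Z_k=\sum_{j\le k}\hat g^j$, with $Z_k=0$ for $k\le0$, and let $Y_k=Z_k-Z_{k-N}$. By \eqref{eq:e3},
\begin{equation}\label{eq:regZ}
\RAIL\le\Phi(Z_K)+2H\sqrt{SAK\iota}.
\end{equation}

\begin{lemma}\label{lem:track}
For every $k\in[K]$, we have $\Phi(Y_k)-\ip{r^k}{Y_k}\le\rho_0:=3H\sqrt{SAK/\eta}$.
\end{lemma}
\begin{proof}
The reward update is $\mu^{j+1}=\Proj(\mu^j+\lambda_jY_j)$, with $\lambda_j=\eta/N(j)\ge\lambda:=\eta/K$. The increment $Y_j-Y_{j-1}$ is $0$, $\hat g^j$ or $\hat d^{j-N}-\hat d^j$, so its $\ell_1$ norm is at most $2H$. Let $\ell=\lceil\sqrt{SA/\lambda}\rceil$. For a coordinate $x$, put
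\[
t(x)=\frac1{\lambda\ell}+\sum_{j=k-\ell+2}^k|Y_j(x)-Y_{j-1}(x)| .
\]
If $Y_k(x)\ge t(x)$, then $Y_j(x)\ge1/(\lambda\ell)$ for all $j$ with $k-\ell<j\le k$. In particular, all these $j$ are positive. Each of these $\ell$ updates adds at least $1/\ell$ before clipping, so $r^k(x)=1$. In the same way, $Y_k(x)\le-t(x)$ implies $r^k(x)=0$. In both cases $x$ contributes zero to $\Phi(Y_k)-\ip{r^k}{Y_k}$. Any other coordinate contributes at most $|Y_k(x)|\le t(x)$. Finally, $\sum_xt(x)\le HSA/(\lambda\ell)+2H(\ell-1)\le\rho_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
\emph{Part (a).} We have
\[
\RAIL=\max_\mu\sum_k\ip{\mu-\mu^k}{g^k}+\sum_k\ip{\mu^k-r^k}{g^k}+\sum_k\ip{r^k}{g^k}.
\]
Both $\|g^k\|_2^2$ and $\|\tilde g^k\|_2^2$ are at most $2H$. So the first term is $\tilde O(H\sqrt{SANK})$ by Theorem~\ref{thm:reward} with $D=HSA$, and the second is at most $2\eta HK$. The third is bounded by \eqref{eq:pol}.

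\emph{An inequality at every time scale.} Suppose that $T\in[K]$ and $\rho\ge0$ satisfy
\begin{equation}\label{eq:br}
\Phi(Z_k)\le\ip{r^k}{Z_k}+\rho\qquad\text{for all }k\in[T].
\end{equation}
When $N=K$, Lemma~\ref{lem:track} gives this with $T=K$ and $\rho=\rho_0$. Take any $L\in[K]$, and let $I_L=\{(j,k)\in[T]^2:0\le k-j<L\}$. Since $\Phi(Z_{k-L})\ge\ip{r^k}{Z_{k-L}}$,
\[
\Phi(Z_k)-\Phi(Z_{k-L})\le\ip{r^k}{Z_k-Z_{k-L}}+\rho\le\sum_{j:(j,k)\in I_L}\ip{r^k}{g^j}+2H\sqrt{SAL\iota}+\rho ,
\]
where the last step uses \eqref{eq:e3}. Sum over $k\in[T]$. The left side telescopes to $\sum_{k=T-L+1}^T\Phi(Z_k)$. This is at least $L\Phi(Z_T)-HL^2$, because $\Phi(\hat g^j)\le H$. Therefore
\begin{equation}\label{eq:scale}
\Phi(Z_T)\le\frac1L\sum_{(j,k)\in I_L}\ip{r^k}{g^j}+HL+\frac{K\rho}L+2HK\sqrt{\frac{SA\iota}L}.
\end{equation}

\emph{Part (b).} The update \eqref{eq:md} gives $\pi^{k+1}\ge e^{-\sigma H}\pi^k$ entrywise. So consecutive policies are within total variation $\sigma H$ at every state, and \eqref{eq:tau} gives $\Phi(d^{k+1}-d^k)\le\sigma H^3$. Hence $\ip{r^k}{g^j}\le\ip{r^k}{g^k}+\sigma H^3L$ on $I_L$. Every $k\ge L$ is the second entry of exactly $L$ pairs in $I_L$, and $|\ip{r^k}{g^k}|\le H$. With $T=K$, inequality \eqref{eq:pol} now yields
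\[
\frac1L\sum_{(j,k)\in I_L}\ip{r^k}{g^j}\le R+\Gamma+HL+\sigma H^3LK .
\]
Take $L=\lceil\sqrt K\rceil$. The step sizes in (b) give $\rho_0\le3H\sqrt{SA}\,K^{1/4}$ and $R+\sigma H^3LK=\tilde O(H^2K^{3/4})$. The claim follows from \eqref{eq:regZ} and \eqref{eq:scale}.

\emph{Averaging over time scales.} For $k\in[T]$, apply the second claim of Lemma~\ref{lem:ew} with $i=k-1$. Subtract the first claim with $i=\max\{k-L,0\}$ and $\pi=\pi^k$. Since $d^k-d^j=g^j-g^k$, the result is
\[
\sum_{j:(j,k)\in I_L}\ip{u^j}{g^k}\le\sum_{j:(j,k)\in I_L}\ip{u^j}{g^j}+R .
\]
Sum over $k$, and use the first claim again with $\pi=\pi^E$:
\[
\sum_{(j,k)\in I_L}\ip{u^j}{g^k}\le\sum_{n=0}^{L-1}\ \sum_{1\le j\le T-n}\ip{u^j}{g^j}+TR\le2KR .
\]
Together with \eqref{eq:ru}, this gives
\begin{equation}\label{eq:anti}
\frac1L\sum_{(j,k)\in I_L}\ip{r^k}{g^j}\le\frac{F_L}L+\frac{2KR}L+\Gamma,\qquad
F_L:=\sum_{(j,k)\in I_L}\big(\ip{u^k}{g^j}-\ip{u^j}{g^k}\big).
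\end{equation}
We show that the antisymmetric form $F_L/L$ cannot be large at many scales at once. Let $\mathbf u(t)=\sum_{k\le T}u^ke^{\mathrm ikt}$ and $\mathbf g(t)=\sum_{k\le T}g^ke^{\mathrm ikt}$. Then
\[
F_L=\frac1{2\pi}\int_{-\pi}^\pi\mathbf u(t)^\top\overline{\mathbf g(t)}\,f_L(t)\,dt,\qquad f_L(t)=-2\mathrm i\sum_{n=1}^{L-1}\sin(nt).
\]
We have $|\sin(nt)|\le n|t|$ and $|\sum_{n=1}^{L-1}\sin(nt)|\le1/|\sin(t/2)|\le\pi/|t|$. Hence
\[
\frac{|f_L(t)|}L\le\min\Big\{L|t|,\ \frac{2\pi}{L|t|}\Big\}.
\]
Let $L_0,m$ be positive integers with $2^mL_0\le K$, and let $\mathcal L=\{L_0,2L_0,\dots,2^{m-1}L_0\}$. Splitting $\mathcal L$ at $L|t|=\sqrt{2\pi}$ leaves two geometric series, so $\sum_{L\in\mathcal L}|f_L(t)|/L\le4\sqrt{2\pi}$. Recall that $\|u^k\|_2^2\le H^3SA$ and $\|g^k\|_2^2\le2H$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_{L\in\mathcal L}\frac{F_L}L\le4\sqrt{2\pi}\,\Big(\sum_{k\le T}\|u^k\|_2^2\Big)^{1/2}\Big(\sum_{k\le T}\|g^k\|_2^2\Big)^{1/2}\le15H^2\sqrt{SA}\,K .
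\]
Insert \eqref{eq:anti} into \eqref{eq:scale} and average over $L\in\mathcal L$. Under \eqref{eq:br}, we conclude that
\begin{equation}\label{eq:multi}
\Phi(Z_T)\le\frac{15H^2\sqrt{SA}\,K}m+\Gamma+2^mL_0H+\frac{K(\rho+2R)}{L_0}+2HK\sqrt{\frac{SA\iota}{L_0}} .
\end{equation}

\emph{Part (c).} Here $T=K$ and $\rho=\rho_0=3H(SA)^{1/4}K^{3/4}$. Take $L_0=\lceil K^{5/6}\rceil$ and $m=\lfloor\frac1{12}\log_2K\rfloor\ge1$, so that $2^mL_0\le2K^{11/12}\le K$. The third and fourth terms of \eqref{eq:multi} are $O(H^2\sqrt{SA}\,K^{11/12})$. Together with the first term, they are $O(H^2\sqrt{SA}\,K/\log K)$. The other two terms are $\tilde O(H^2S\sqrt A\,K^{7/12})$. The claim follows from \eqref{eq:regZ}.

\emph{Part (d).} We show by induction on $i$ that there is a deterministic $x_i=o(K)$ such that $\Phi(Z_T)\le x_i$ for all $T\le\min\{iN,K\}$. Start from $x_0=0$. For $k\le\min\{iN,K\}$, Lemma~\ref{lem:track} and the identity $Z_k=Y_k+Z_{k-N}$ give
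\[
\Phi(Z_k)-\ip{r^k}{Z_k}\le\rho_0+2\Phi(Z_{k-N})\le\rho_0+2x_{i-1}.
\]
So \eqref{eq:br} holds with $\rho=\rho_0+2x_{i-1}=o(K)$. Take $L_0=\lceil\sqrt{K(\rho+2R)}\rceil$ and $m=\lfloor\frac12\log_2(K/L_0)\rfloor$. Then $L_0=o(K)$, $L_0\ge K^{7/8}$, $m\to\infty$ and $2^mL_0\le\sqrt{KL_0}$. Every term of \eqref{eq:multi} is therefore $o(K)$, which defines $x_i$. After $\lceil1/\kappa\rceil$ steps the induction covers $T=K$, and \eqref{eq:regZ} finishes the proof.
\end{proof}

\end{document}
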